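# THE NO-PARKING SUBGRAPHS THAT MAKE SHORTEST-ROUTE PROBLEMS HARD

Claude

*Autonomous unpublished manuscript*

**Summary:** Gaul's procedure for shortest routes under constraints on movement and parking lists sets of feasible times, and these can be exponentially large. Assuming P ≠ NP, we determine for which fixed graphs $H$ of no-parking nodes a polynomial procedure exists. Time is discrete, the data are given by intervals in binary, and the network outside $H$ is arbitrary. For constant arc lengths with closing periods, the problem is NP-complete if some route in $H$ meets three cycles of which two share a node, and polynomial otherwise. For lengths that are step functions of time, it is NP-complete if some route in $H$ meets two cycles, and polynomial otherwise. In particular, it is NP-complete on one five-node network with constant lengths and three no-parking nodes.

## Introduction

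When parking is free, time-dependent shortest routes can be found by Dijkstra's method (see [2], [10]). Halpern/Priess [5] treated constant arc lengths together with periods in which arcs are closed or parking is forbidden. Gaul [4] admitted lengths that depend on the departure time, and gave a dual problem and an algorithm for it. Both rest on the sets of feasible departure times of the nodes. The effort is polynomial in the time horizon $T$, but not in $\log T$.

On general networks this is unavoidable unless P = NP. For NP-hardness see Sherali/Ozbay/Subramanian [12] and Zeitz [13], who simplifies a result of Orda and Rom. Waiting costs and limits are studied in [6], [7], and structural parameters for elementary routes in [1]. The usual reductions from Partition or Subset Sum give each item its own arc, so the network grows with the instance.

Such reductions say nothing about a network in which only a few nodes restrict parking. With constant lengths, these nodes offer only a bounded number of different numbers to add, and integer programs with boundedly many variables are easy (Lenstra [8]). One might therefore expect a polynomial algorithm.

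We show that three such nodes already give NP-completeness, and we locate the exact boundary in both models. I know of no earlier hardness proof for a fixed network with constant lengths. The lower bound stores a whole Subset Sum instance in the continued fraction of the ratio of two cycle lengths. The idea of packing an instance into a continued fraction was used by Nguyen/Pak [9] for Presburger arithmetic. The main step of the matching upper bound is a polynomial algorithm for two cycles with a common node.

## Formulation of the Problem

Let $G=(N,A)$ be a directed graph without loops or parallel arcs. A *route* may repeat nodes, while a *cycle* is always elementary. Times are the integers $0,\dots,T$.

Leaving $i$ along $(i,j)$ at time $t$, one arrives at time $t+l_{ij}(t)$. The length $l_{ij}(t)$ is a nonnegative integer, or $\infty$ if the arc is *closed*. Staying at $i$ from $t$ to $t+1$ is allowed unless $t$ lies in one of the listed no-parking intervals of $i$. Each $l_{ij}$ is a step function, given by its intervals and values, and all numbers are in binary. Starting at $p$ at time 0, one asks whether $q$ can be reached by time $T$.

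Fix a directed graph $H$ with $\nu$ nodes.

- In $\mathrm{Step}(H)$, the network contains a specified induced copy of $H$, and no other node has a no-parking interval.
- In $\mathrm{Const}(H)$, each $l_{ij}$ moreover takes at most one finite value. This is the model of [5] as stated in [4].

**Theorem 1:** If some route in $H$ meets three different cycles of $H$, two of which share a node, then $\mathrm{Const}(H)$ is NP-complete. Otherwise the earliest arrival time can be computed in polynomial time.

**Theorem 2:** If some route in $H$ meets two different cycles of $H$, then $\mathrm{Step}(H)$ is NP-complete. Otherwise the earliest arrival time can be computed in polynomial time.

The degree of the polynomial may depend on $H$. Hardness holds on a single network consisting of $H$, two further nodes $p,q$ and two further arcs. The lengths used are positive, and parking in $H$ is forbidden at all times.

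**Lemma 1:** Both problems are in NP.

**Proof:** This is the standard certificate by arc multiplicities. Regard parking as a loop of length 1, and cut time into polynomially many windows in which all data are constant. A route need not repeat a node–time pair, so it needs at most $\#N(T+1)$ moves.

For each window in which moves start, record the starting node and time of the first and the last such move. Record also the last move itself and the multiplicities of the others. Euler's conditions and the total length can be checked in polynomial time. Any route with these multiplicities is feasible, since all its moves start within the window. ∎

Both halves of Theorem 1 use Euclid's algorithm for integers $a>b\ge1$. Let $\delta_{-1}=a$, $\delta_0=b$ and $\delta_{m+1}=\delta_{m-1}-\gamma_m\delta_m$ be its remainders, ending with $\delta_M=0$. Put $(P_{-1},Q_{-1})=(1,0)$, $(P_0,Q_0)=(0,1)$ and
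$$(P_{m+1},Q_{m+1})=\gamma_m(P_m,Q_m)+(P_{m-1},Q_{m-1}).$$
Then $M=O(\log a)$, the $Q_m$ are nondecreasing, and
$$bQ_m-aP_m=(-1)^m\delta_m. \tag{1}$$
For $0\le m<M$ and integers $x,y$, the classical approximation bound is
$$|by-ax|\ge\delta_m\qquad\text{if }0<y<Q_{m+1}. \tag{2}$$
Indeed, write $(x,y)=\alpha(P_m,Q_m)+\beta(P_{m+1},Q_{m+1})$ with integers $\alpha,\beta$. The range of $y$ forces $\alpha\ne0$ and $\alpha\beta\le0$, and (1) gives (2).

## The Hard Networks

Take a Subset Sum instance with positive integers $w_1,\dots,w_k$ and target $0\le W\le\sum w_i$. Put $r=1+\nu(\sum w_i)\prod w_i$, which is coprime to every $w_i$. Define
$$u_{-1}=0,\qquad u_0=1,\qquad u_i=c_iu_{i-1}+u_{i-2}\quad(1\le i\le k+2).$$
For $i\le k$, choose $4\le c_i<r+4$ so that $u_i\equiv w_i\pmod r$. This is possible because $u_{i-1}$ is invertible modulo $r$. Let $c_{k+1}=c_{k+2}=\nu+4$, and put $b=u_{k+1}$, $a=u_{k+2}$.

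These numbers have polynomially many digits, and the remainders of $a,b$ are $\delta_m=u_{k+1-m}$. With $\sigma_0=0$ and $\sigma_i=u_1+\dots+u_i$, we have
$$\sigma_i\le\tfrac43u_i<u_{i+1}\le b\qquad(i\le k).$$
For $1\le i\le k$ and $m=k+1-i$, let $\lambda_i=\min\{aP_m,bQ_m\}$. By (1), the larger of these two numbers is $\lambda_i+u_i$.

**Lemma 2:** The only numbers $ax+by$ with integers $x,y\ge0$ in $[\lambda_i-\sigma_{i-1},\lambda_i+\sigma_i]$ are $\lambda_i$ and $\lambda_i+u_i$.

**Proof:** Such a number is within $\sigma_i<b$ of both $aP_m$ and $bQ_m$. It therefore equals $bQ_m$ if $y\ge Q_m$, and $aP_m$ if $y=0$. If $0<y<Q_m$, then by (2) its distance from $bQ_m$ is at least $\delta_{m-1}=u_{i+1}>\sigma_i$, which is impossible. ∎

**Lemma 3:** Under the cycle condition of Theorem 1, $\mathrm{Const}(H)$ is NP-hard.

**Proof:** Some strong component of $H$ contains two cycles. A third cycle lies in it, is reachable from it, or can reach it. In the instance below, the only arc at $p$ is open only at time 0, and the only arc at $q$ permits arrival only at time $T$. Reversing all arcs and the direction of time preserves the answer of such an instance. So the last case reduces to the second.

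Choose in the component a subgraph $D$ consisting of a cycle and one ear. One node $h$ has out-degree two in $D$, and all others have out-degree one. Thus $D$ has exactly two cycles, both through $h$. Some cycle $C$ not contained in $D$ is reachable from $D$.

At least one arc $e_1$ of $D$ leaving $h$ is not on $C$. Let $C_a$ be the cycle of $D$ through $e_1$, and $C_b$ the other one. Choose arcs $e_2\in C_b\setminus C$ and $e_3\in C\setminus D$. Give every arc other than $e_1,e_2,e_3$ length 1. Then choose the lengths of $e_3,e_2,e_1$, in this order, so that $C,C_b,C_a$ have lengths $r,b,a$. All lengths are positive. The length $\ell$ of $e_1$ is at least $a-b-\nu\ge2b$, and every other arc of $D$ has length at most $b$.

Let $\pi$ be an elementary route from the head of $e_1$ that meets $C$ only in its last node $z$. It may have no arcs. Add the arcs $(p,h)$ and $(z,q)$ of length 1, and put
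$$s_1=1,\qquad \theta_i=s_i+\lambda_i,\qquad s_{i+1}=\theta_i+a,\qquad Z=\theta_k+\ell.$$
Arcs are closed except as follows.

- The arc $(p,h)$ is open at time 0.
- Before time $Z$ the arcs of $D$ are open, except during the *blackouts* $\theta_i+\sigma_i<t<\theta_i+\ell$, for $1\le i\le k$.
- From time $Z$ on, the arcs of $\pi$ and $C$ are open.
- The arc $(z,q)$ is open at time $Z'=Z+l(\pi)+W+r\sigma_k$.

Let $T=Z'+1$. Since parking in $H$ is forbidden, a successful route spans each blackout with a single arc. For blackout $i$, this arc has length at least $\ell-\sigma_i>b$. So it is $e_1$, entered at a time $\theta_i+\xi_i$ with $0\le\xi_i\le\sigma_i$. If $i<k$, the route next visits $h$ at time $s_{i+1}+\xi_i$.

Put $\xi_0=0$. Between the times $s_i+\xi_{i-1}$ and $\theta_i+\xi_i$, the route makes whole laps of $C_a$ and $C_b$. Lemma 2 gives $\xi_i-\xi_{i-1}\in\{0,u_i\}$. Both values are attainable, by $P_m$ laps of $C_a$ or $Q_m$ laps of $C_b$. Hence $\xi_k$ ranges exactly over the subset sums of $u_1,\dots,u_k$.

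After the last blackout the route must follow $\pi$ and circle on $C$. It visits $z$ at the times $Z+l(\pi)+\xi_k+jr$, $j\ge0$. One of these is $Z'$ if and only if $\xi_k\equiv W\pmod r$. As $u_i\equiv w_i$ and $r>\sum w_i$, this is possible exactly when the Subset Sum instance is solvable. ∎

**Lemma 4:** Under the cycle condition of Theorem 2, $\mathrm{Step}(H)$ is NP-hard.

**Proof:** Given integers $0\le r_j<m_j$ for $1\le j\le k$, it is NP-complete to decide whether some integer $x$ satisfies $x\not\equiv r_j\pmod{m_j}$ for all $j$ ([3], problem AN2). It suffices to consider $0\le x<X=\prod m_j$. Put
$$B=\nu X,\qquad E_j=B+B^2+\dots+B^j,\qquad E_0=0,\qquad V=XB^{k+1}.$$
Start with $v=xE_k<V$. For $j=k,\dots,1$ apply three operations:

1. Reduce $v$ modulo $m_jB^j$.
2. Reject if $r_jB^j\le v<(r_j+1)B^j$.
3. Reduce $v$ modulo $B^j$.

Since $xE_{j-1}<B^j$, the first turns $xE_j$ into $(x\bmod m_j)B^j+xE_{j-1}$. The second tests incongruence $j$, and the third leaves $xE_{j-1}$. So exactly the solutions $x$ survive, and they end with $v=0$.

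Let $C\ne C'$ be cycles with $C'$ reachable from $C$. There is an arc $e\notin C$ whose tail $h$ is on $C$ and from whose head $C'$ is reachable. Let $\pi$ be an elementary route from that head, meeting $C'$ only in its last node $z$.

The arc $(p,h)$ permits arrival at time 1 only. During $[1,XE_k]$, only $e$ and the arcs of $C$ are open, with $C$ of length $E_k$ and $e$ of length $V$. All arcs are then closed until time $1+V$. The surviving routes reach the head of $e$ at the times $1+V+xE_k$, for $0\le x<X$.

From time $1+V$ on, only the arcs of $\pi$ and $C'$ are open. They have length 1, except for the arc of $C'$ leaving $z$. Through this arc we can prescribe the duration of a lap as any step function with values at least $\nu$, or $\infty$.

Starting at time $1+V+l(\pi)$, use $3k$ consecutive windows of length $V$, one per operation. The number $v$ is the offset of the first visit to $z$ within the current window. Each modulus $\mu$ divides $V$ and is at least $\nu$, and lap duration $\mu$ reduces $v$ modulo $\mu$. For a rejection step, use duration $\infty$ on the rejected interval and $V$ elsewhere. Finally, open $(z,q)$ only at the first instant after the last window, and let $T$ be the resulting arrival time. ∎

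## The Solution Procedure

The *passage problem* is the following. Given nodes $u,v$ of $H$ and intervals $I,J$, is there a route in $H$ without parking that starts at $u$ at a time in $I$ and ends at $v$ at a time in $J$? The route may have no arcs.

**Lemma 5:** If the passage problem is polynomial, so is the computation of the earliest arrival time.

**Proof:** We use one label per parking interval, as in [11]. We may assume $p,q\notin H$, after adding a new source and sink with arcs of length 0, the first open only at time 0.

A *stop* is either a node outside $H$ with the interval $[0,T]$, or a node of $H$ with a maximal interval of positive length throughout which one may stay. There are polynomially many stops, and only the earliest arrival within each matters.

A route consists of stays at stops joined by *links*. A link is a single arc, or an arc followed by a passage and another arc. Fix its first and last arc and one interval of constancy for each. The existence of a link between two given time intervals is then a passage problem.

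Binary search now finds the earliest arrival in one stop by a link leaving another stop at time $t$ or later. This value is at least $t$ and is nondecreasing in $t$. Hence Dijkstra's method applies to the stops [2]. ∎

Suppose that $H$ violates the cycle condition of the relevant theorem. Consider the cycles formed by the arcs of one route in $H$. There are two possibilities.

- They are pairwise node-disjoint. The route is then an elementary route with repeated laps of at most $\nu$ cycles inserted. In Theorem 2 there is at most one cycle.
- In Theorem 1, there may instead be exactly two, with a common node $h$. The route then consists of an elementary route to $h$, laps of the two cycles in any order, and an elementary route from $h$.

For fixed $H$ there are boundedly many such patterns, and we try them all.

Following a fixed route of bounded size is a partial map on times which is a translation on each of polynomially many intervals. Images and preimages of intervals are thus unions of polynomially many intervals. This settles routes without laps, and lets us remove the initial and final elementary parts of the others. Laps of duration 0 can be omitted.

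**Lemma 6:** The passage problem is polynomial for a pattern with one cycle and step functions. It is also polynomial for a pattern with node-disjoint cycles and constant lengths.

**Proof:** For one cycle, it suffices to follow each starting time to its first lap boundary at or after $\min J$. Start with the set $X=I$. Process in increasing order the intervals $[\alpha,\beta)$ below $\min J$ on which a lap has a constant finite duration $c>0$. Replace each $t\in X\cap[\alpha,\beta)$ by $\beta+((t-\beta)\bmod c)$.

Cutting $X$ at $\alpha$ and $\beta$ adds at most two intervals. Reduction modulo $c$ maps intervals to segments of a circle, and cutting their union open adds at most one more. So $X$ remains a union of polynomially many intervals. Finally, test whether $X$ meets $J$.

For constant lengths, consider $x\ge1$ laps of length $c$ starting at time $t$. Choose the intervals of permitted starting times that contain $t$ and $t+(x-1)c$. All laps are permitted exactly when $t\bmod c$ avoids the residues of the gaps between these two intervals. This confines $t\bmod c$ to one of polynomially many intervals.

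Make these choices for every cycle, and choose a permitted starting interval for every connecting part. This gives polynomially many integer linear programs with at most $2\nu+1$ variables. With a fixed number of variables, these are solvable in polynomial time [8]. ∎

It remains to treat two cycles of constant lengths $a>b\ge1$ through one node. (Equal lengths, or a length 0, are covered by the first half of Lemma 6.) We must decide whether jumps $t\to t+a$ and $t\to t+b$, each open on a given union of intervals, lead from $I$ to $J$. Only the case $\max I<\min J$ is nontrivial.

Choose polynomially many times $\tau_1<\dots<\tau_{n-1}$, with
$$\tau_1=\max\{\min I,\ \max I-a+1\},\qquad \tau_{n-1}=\min J,$$
such that each jump is open throughout or closed throughout each window $[\tau_{i-1},\tau_i)$. Start a jump sequence at its last point in $I$, and let $t_i$ be its first point at or after $\tau_i$. Then
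$$\tau_i\le t_i<\tau_i+a,\qquad t_1\in I,\qquad t_{n-1}\in J. \tag{3}$$
For $2\le i\le n-1$, we have $t_i-t_{i-1}=ax_i+bd_i$ with integers $x_i,d_i\ge0$ satisfying the following condition.

> (4) Either $x_i=d_i=0$, or all of the following hold: $x_i=0$ if the $a$-jump is closed in the window; $d_i=0$ if the $b$-jump is closed there; and $x_i\ge1$ or $t_i<\tau_i+b$.

Conversely, such a *solution* yields a jump sequence. In each window, make an $a$-jump last if there is one. Then all jumps start within the window.

Let $\Omega\subseteq\mathbb Z_a$ consist of the residues of the intervals $[\tau_j-nb,\tau_j+nb)$.

**Lemma 7:** A solution minimizing $\sum t_i$ has $t_j=\tau_j$ for some $j$, and $t_i\bmod a\in\Omega$ for all $i$.

**Proof:** If the first assertion fails, lower all times by 1.

For the second, take the maximal block of consecutive indices containing $i$ whose inner steps have $d\le1$. Suppose $t_j\ge\tau_j+b$ throughout the block, and lower these times by $b$. The steps entering and leaving the block, where they exist, have $d\ge2$. Their $d$ changes by 1 and their $x$ is unchanged. So (3) and (4) persist, contrary to minimality.

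Hence $t_j<\tau_j+b$ for some $j$ in the block. Since $t_i-t_j\equiv sb\pmod a$ with $|s|\le n-2$, the assertion follows. ∎

For each $c\in\{\tau_1,\dots,\tau_{n-1}\}$ we define a graph $\Gamma_c$ with layers $0,\dots,n$. It is never listed explicitly. The *phase* of $y\in\mathbb Z$ is $\varphi(y)=(c+by)\bmod a$.

The vertices are pairs $(i,y)$ with $\varphi(y)\in\Omega$. For $0<i<n$, the pair stands for the time $t_i\in[\tau_i,\tau_i+a)$ with residue $\varphi(y)$, and it is a vertex only if this time obeys (3).

For $2\le i\le n-1$, the vertices $(i-1,y)$ and $(i,y+d)$ are joined if $d_i=d$ and $x_i=(t_i-t_{i-1}-bd)/a$ are nonnegative and obey (4). For $i=1$ and $i=n$, they are joined if $0\le d\le Y$, where $Y=a(\tau_{n-1}-\tau_1+2)$.

The *terminals* are $(0,0)$ and $(n,Y)$. A path between them gives a solution. Conversely, the solution of Lemma 7 gives such a path for $c=\tau_j$: choose $y_i-y_{i-1}=d_i$ with $a\mid y_j$ and $0\le y_1<a$.

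Let $\Theta\subseteq\mathbb Z_a$ consist of the residues of
$$\tau_j+sb\ \ (|s|\le n),\qquad \max I+1,\qquad\max J+1,\qquad0,\qquad\lfloor a/2\rfloor.$$
A *cell* is a segment of $\mathbb Z_a$ running from one point of $\Theta$ to just before the next. The graph has two properties.

**(A)** In a given layer, the existence of a vertex depends only on the cell of its phase. The existence of an edge depends only on the layer, the two cells and $d$.

Only the value of $x_i$ needs checking. Replace both ends by vertices in the same cells, keeping $d$. The two times change by amounts that are congruent modulo $a$ and less than $a/2$ in absolute value. These amounts are equal, so $x_i$ is unchanged.

**(B)** There are integers $L_i\le U_i$ such that every edge into layer $i$ has $L_i\le d\le U_i$. Any two vertices in layers $i-1$ and $i$ with $L_i+5Q_1\le d\le U_i-5Q_1$ are joined.

For $i=1,n$, take $(L_i,U_i)=(0,Y)$. Otherwise put $r_i=\lfloor(\tau_i-\tau_{i-1})/b\rfloor$. Since $a/b<2Q_1$,
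$$r_i-2Q_1<(t_i-t_{i-1})/b<r_i+3Q_1.$$
Take $(0,0)$ if the $b$-jump is closed, and $(r_i-2Q_1,\ r_i+3Q_1)$ if it is the only open jump. In these cases the second assertion is vacuous. If both jumps are open, take $(0,\ r_i+3Q_1)$. Then $d\le U_i-5Q_1$ gives $x_i\ge1$, as required.

Write $L(i,j)=\sum_{i<h\le j}L_h$, and define $U(i,j)$ likewise. For $u=(i,y)$ and $v=(j,y')$ with $i\le j$, define the *surplus* and the *reserve* by
$$\operatorname{sur}(u,v)=y'-y-L(i,j),\qquad \operatorname{res}(u,v)=U(i,j)-(y'-y).$$
Both are additive and nonnegative along paths.

For $0\le m<M$, a vertex is *$m$-critical* if its phase is within circular distance $5\delta_m$ of $\Theta$. Only the terminals are called $M$-critical. Every vertex is 0-critical, by the definition of $\Omega$. For $m\ge1$, every $m$-critical vertex is $(m-1)$-critical.

Put $\rho_m=10nQ_m$. For $m\ge1$, let $K_m(u,v)$ be the set of $(m-1)$-critical vertices $w$ in the layers strictly between $u$ and $v$ for which
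$$0\le\operatorname{sur}(u,w)\le\rho_m\quad\text{or}\quad0\le\operatorname{res}(w,v)\le\rho_m. \tag{5}$$
Let $\to_0$ be the edge relation. For $m$-critical $u,v$, with $u$ in an earlier layer, write $u\to_m v$ if some $\to_{m-1}$-chain leads from $u$ to $v$ with all inner vertices in $K_m(u,v)$.

The algorithm evaluates this recursion. For $1\le m<M$ it identifies pairs of equal *$m$-type*, a label constructed in Lemma 10.

**Algorithm:**

**Step 1:** For each $c$, start with an empty table and apply Step 2 to the terminals with $m=M$. Accept if some call succeeds.

**Step 2,** for given $m,u,v$:

- 2.1: If $m=0$, return whether $(u,v)$ is an edge.
- 2.2: If $m<M$ and the table has an answer for this $m$-type, return it.
- 2.3: List $K_m(u,v)$.
- 2.4: Apply Step 2 with $m-1$ to all pairs from $K_m(u,v)\cup\{u,v\}$ with increasing layers.
- 2.5: Store and return whether the accepted pairs connect $u$ to $v$.

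The next three lemmas show that the recursion finds a path if one exists, that answers may be reused, and that the table stays small.

**Lemma 8:** The terminals are joined by a path if and only if they are related by $\to_M$.

**Proof:** Every derivation of $\to_M$ unfolds into a path.

Conversely, take a path between the terminals that minimizes $\sum y_i$. We show by induction on $m$ that consecutive $m$-critical vertices $u,v$ on it satisfy $u\to_m v$. This is clear for $m=0$. For $m\ge1$, it suffices to prove (5) for every path vertex $w$ between $u$ and $v$.

Suppose (5) fails. Then some edge between $u$ and $w$ has surplus above $10Q_m$, and some edge between $w$ and $v$ has reserve above $10Q_m$. Lower $y$ by $5Q_m$ at all vertices between these two edges.

By (1), their phases move by $5\delta_m$. They stay in their cells: for $m<M$ these vertices are not $m$-critical, and for $m=M$ we have $\delta_M=0$. By (A), the moved vertices and the edges among them exist. The two chosen edges now have surplus and reserve at least $5Q_m\ge5Q_1$, so they exist by (B). This contradicts minimality. ∎

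Refine the cells into *subcells* by also cutting at $\theta-5\delta_l$ and $\theta+5\delta_l+1$, for all $\theta\in\Theta$ and $0\le l<M$. For $l<M$, being $l$-critical then depends only on the subcell.

Put $R_0=0$ and $R_m=\rho_1+\dots+\rho_m\le10nMQ_m$. Let $S_m$ be the set of integers within $R_m$ of some $L(g,h)$ or $-U(g,h)$, where $0\le g\le h\le n$.

Let $1\le m<M$. Consider two pairs of $m$-critical vertices in the same layers $i<j$, namely $u=(i,y)$, $v=(j,y')$ and $\bar u=(i,\bar y)$, $\bar v=(j,\bar y')$. Put
$$\Delta=y'-y,\qquad\bar\Delta=\bar y'-\bar y,\qquad F_h=L(i,h)+U(h,j)\quad(i\le h\le j).$$
The pairs are *$m$-similar* if the following conditions hold.

- **(S1)** For every $s\in S_m$, the phases of $y+s$ and $\bar y+s$ lie in the same subcell, and so do those of $y'+s$ and $\bar y'+s$.
- **(S2)** Either $\Delta=\bar\Delta$, or the closed interval between them has distance greater than $2R_m$ from every $F_h$.

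**Lemma 9:** For $m$-similar pairs, $u\to_m v$ implies $\bar u\to_m\bar v$.

**Proof:** Unfold a derivation into a path $u=w_i,\dots,w_j=v$. We first claim that every vertex $w$ on it satisfies
$$\operatorname{sur}(u,w)\le R_m\quad\text{or}\quad\operatorname{res}(w,v)\le R_m. \tag{6}$$
We use induction on $m$, the case $m=0$ being clear. Let $w$ belong to the piece $u'\to_{m-1}v'$ of the chain. If $\operatorname{sur}(u,v')\le\rho_m$ or $\operatorname{res}(u',v)\le\rho_m$, then (6) follows from additivity and nonnegativity. Otherwise (5) gives $\operatorname{sur}(u,u')\le\rho_m$ and $\operatorname{res}(v',v)\le\rho_m$. Adding the inductive bound for the piece proves (6).

Let $h>i$ be least with $\operatorname{res}(w_h,v)\le R_m$. The first alternative of (6) holds before layer $h$, and the second from layer $h$ on. Translate the former vertices by $\bar y-y$ and the latter by $\bar y'-y'$.

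By (S1), all subcells are preserved, and with them the existence and criticality of the vertices. Every edge except possibly the one into layer $h$ keeps its $d$, and exists by (A). If $\Delta=\bar\Delta$, this holds for that edge too, and the whole derivation carries over.

Suppose $\Delta\ne\bar\Delta$. Put $\varepsilon=\operatorname{sur}(u,w_{h-1})-\operatorname{res}(w_h,v)$, so that $|\varepsilon|\le R_m$. The edge into layer $h$ has
$$\text{surplus }\ \Delta-F_h-\varepsilon\qquad\text{and reserve }\ F_{h-1}-\Delta+\varepsilon.$$
Both are nonnegative. By (S2), both therefore exceed $R_m$, and they still do with $\bar\Delta$ in place of $\Delta$. The translated edge exists by (B).

Each inequality (5) used in the derivation bounds the surplus or reserve of a subpath by some $\rho_l\le R_m$. That subpath cannot contain the edge into layer $h$, so the translation preserves the inequality. Again the derivation carries over. ∎

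**Lemma 10:** The sets $K_m(u,v)$ can be listed in polynomial time. For $1\le m<M$, one can compute in polynomial time an $m$-type for each pair of $m$-critical vertices, such that there are polynomially many types and pairs of equal type are $m$-similar.

**Proof:** Let $0\le l<M$. By (2), the residues $bs\bmod a$ of $Q_{l+1}$ consecutive integers $s$ are at circular distance at least $\delta_l$ from each other. For every positive integer $\kappa$ this gives the following count.

> (7) Among $\kappa Q_{l+1}$ consecutive integers $s$, at most $\kappa(\kappa+1)$ have $bs\bmod a$ in a given segment of length $\kappa\delta_l$.

They can be listed in polynomial time per element, by binary search and integer programming in two variables. Taking $l=m-1$ settles $K_m(u,v)$.

For the types, use (7) with $l=m$. Recall that $R_m\le10nMQ_{m+1}$. The type records $i$, $j$ and the following data.

For (S1), write $\varphi(y)\equiv\theta+\eta$ with $\theta\in\Theta$ and $|\eta|\le5\delta_m$, choosing by a fixed rule. As $\eta$ increases through this range, the subcell of $\theta+\eta+bs$ changes only on reaching a cut point. The set $S_m$ is covered by polynomially many runs of $Q_{m+1}$ integers. By (7), the changes for all $s\in S_m$ together occur at polynomially many values of $\eta$, which can be listed. Record $\theta$ and the position of $\eta$ among these values. Do the same for $y'$.

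For (S2), note that $b\Delta\bmod a$ is within $10\delta_m$ of a difference of two points of $\Theta$. By (7), only polynomially many such $\Delta$ lie within $2R_m$ of some $F_h$. For these, record $\Delta$ itself. All integers farther than $2R_m$ from every $F_h$ form at most $n+2$ intervals. For the remaining $\Delta$, record the interval containing it. ∎

By Lemmas 8 to 10, the algorithm is correct. It expands each type at most once, and each expansion makes polynomially many calls. The recursion has depth $M$, so all coordinates have polynomially many digits. With Lemmas 5 and 6, this proves the polynomial cases. Lemmas 1, 3 and 4 give the others, which completes the proof of Theorems 1 and 2.

The two models can now be compared on very small graphs. With at most two no-parking nodes, both are polynomial. If $H$ is the two-way path with arcs $(1,2),(2,1),(1,3),(3,1)$, the model of [5] is polynomial, while the step-function version of [4] is NP-complete. Adding the arc $(2,3)$ makes the model of [5] NP-complete as well, on a network with five nodes and seven arcs.

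The polynomial cases cannot be obtained by storing the feasible times of [4] or [5] as lists of intervals. In Lemma 3, the feasible times at $h$ within $[\theta_k,\theta_k+\sigma_k]$ are $2^k$ pairwise nonadjacent instants, and only the two cycles of $D$ are needed to produce them.

Finally, a dual solution of value above $T$ certifies that no route exists. Hence, unless NP = coNP, no hard graph $H$ admits an exact dual whose solutions have polynomial size and can be checked in polynomial time.
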